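# The Price of Aligning to the Prediction: A Square-Root Law for AlphaFold 3-Style Point Cloud Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaFold 3 trains its denoiser after rotating the ground truth onto the network's own prediction. Boltz-1 samples from such a denoiser by superposing the prediction and the noisy input at every step. We determine how far this pipeline can be from exact diffusion when training is perfect. For clouds of $N$ points that stay away from collinearity, the excess denoising loss, integrated over all noise levels, is at most $\sqrt N$ up to logarithms, and order $\sqrt N$ is attained. The same quantity bounds the KL error of the stochastic sampler. The bound is independent of $N$ for ensembles with boundedly many non-collinear folds. In general, the pipeline can fail completely. We construct a two-state ensemble for which both the stochastic sampler and DDIM return, with probability $1-e^{-cN^{1/3}}$, a state of data probability at most $e^{-cN^{1/3}}$.

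## 1 Introduction

A diffusion model generates data by repeatedly applying a denoiser, and its correctness rests on that denoiser being a posterior mean. For molecules, whose orientation carries no information, the training loss is often changed by a Kabsch alignment. *Input alignment* rotates the clean structure onto the noisy input, as in GeoDiff (Xu et al., 2022). *Output alignment* rotates it onto the prediction, as in AlphaFold 3 (Abramson et al., 2024).

Daigavane et al. (2025) asked whether alignment biases the learned denoiser. They showed that input alignment replaces the mean of a matrix Fisher distribution by its mode, and they derived small-noise corrections. Tong et al. (2025) studied the corresponding orbit-averaged targets. These analyses do not cover output alignment, whose target depends on the prediction itself.

Wohlwend et al. (2024) noted that the output-aligned loss leaves the orientation of the prediction undetermined, so they added a realignment step to the sampler. Xu et al. (2026) argued that this repair does not guarantee the correct distribution, and proposed a different loss. Quinn and Bent (2026) found empirically that output alignment can degrade protein ensembles. We know of no earlier upper bound on the error of the repaired pipeline, or lower bound that grows with system size. How wrong can a perfectly trained model be, and when is it safe?

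- In Section 3, we identify the trained denoiser as a posterior Procrustes mean and define its integrated excess loss.
- In Section 4, we bound this loss by $\sqrt k$ up to logarithms, where $k\le N$ is the number of collective coordinates needed to orient the structure.
- In Section 5, we show that the exponent $1/2$ is sharp and that the sampled distribution can be almost disjoint from the data.
- In Section 6, we discuss the consequences and what remains open.

## 2 Problem Setup

**Point Clouds**: A point cloud is a matrix $x\in\mathbb R^{N\times3}$, and $R\in SO(3)$ acts by $x\mapsto xR$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Centered clouds form a subspace isometric to $\mathbb R^{(N-1)\times 3}$, so we omit the centering constraint. The data distribution $p$ is $SO(3)$-invariant, as it is after augmentation. We choose units in which $|x|\le1$.

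**Noise Levels**: We use the stochastic localization parametrization (Eldan, 2013; El Alaoui and Montanari, 2022). Let $X\sim p$, let $B$ be an independent Brownian motion, and set
$$Y_\tau=\tau X+B_\tau .$$
Then $Y_\tau/\tau$ is a noisy sample at level $\sigma=\tau^{-1/2}$, and we call its law $p_\tau$. Let $\mathcal F_\tau$ be the filtration of $Y$, and let $\mathbb E_\tau$ denote conditional expectation given $\mathcal F_\tau$, which depends on the observations only through $Y_\tau$ when applied to functions of $X$. The *optimal denoiser* is $D=\mathbb E_\tau X$.

Standard filtering theory gives an $\mathcal F$-Brownian motion $W$ such that, for bounded $f$,
$$dY=D\,d\tau+dW,\qquad d\,\mathbb E_\tau f(X)=\operatorname{Cov}_\tau(f(X),X)\,dW. \tag{1}$$

**Non-Collinearity**: For a symmetric $3\times3$ matrix $H$, let
$$\iota(H)=\min_{|n|=1}\,(\operatorname{Tr}H-n^\top Hn).$$
This function is concave, monotone in the Loewner order, and $2$-Lipschitz. The number $\iota(x^\top x)$ is the smallest moment of inertia of $x$.

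We write $p\in\mathcal P(k,\alpha)$ if there is an orthogonal projector $P$ on $\mathbb R^N$ of rank at most $k$ such that
$$\iota(x^\top Px)\ge\alpha>0\quad\text{for all $x$ in the support of $p$.}$$
With $k=N$ and $P=I$, this says only that the clouds are not nearly collinear. We assume no density, smoothness or log-concavity.

## 3 The Optimal Denoiser under Output Alignment

The output-aligned loss is $\mathbb E\min_R|F(Y_\tau,\tau)-XR|^2$. Its minimizers are posterior *Procrustes means*:
$$m\in\arg\min_u\ \mathbb E_\tau\min_{R\in SO(3)}|u-XR|^2 .$$
Semerjian (2025) discusses Bayes estimators for such quotient losses in general.

Let $g=g(X)$ be an optimal rotation of $X$ onto $m$. The pair $(m,g)$ minimizes $\mathbb E_\tau|u-Xg'|^2$ over all clouds $u$ and all random rotations $g'$. For fixed $g'$, the minimizer is $\mathbb E_\tau[Xg']$ and the minimum is $\mathbb E_\tau|X|^2-|\mathbb E_\tau[Xg']|^2$. Hence
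$$m=\mathbb E_\tau[Xg],\qquad |m|\ge|\mathbb E_\tau[Xg']|\quad\text{for every random rotation } g'. \tag{2}$$

Every rotation of $m$ is also a minimizer. Realignment selects
$$\hat D=m\hat R,\qquad \hat R\in\arg\max_{R\in SO(3)}\langle mR,Y_\tau\rangle .$$
Boltz-1 rotates the input onto the prediction instead, which differs by a global rotation of the current state. All our results hold for every measurable choice of $m$ and $\hat R$.

The stochastic sampler is the reverse diffusion (1) with this denoiser:
$$d\hat Y=\hat D(\hat Y,\tau)\,d\tau+dW,\qquad \hat Y_0=0 .$$
Let $\hat p_\tau$ be the law of its output $\hat Y_\tau/\tau$. We measure the bias by
$$\mathcal E(p)=\frac12\int_0^\infty\mathbb E|\hat D-D|^2\,d\tau .$$
The integrand is the excess of the ordinary denoising loss of $\hat D$ over its optimum, and $\mathcal E$ does not depend on the unit of length. Both drifts are bounded, so Girsanov's theorem and data processing give, as in Chen et al. (2023),
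$$\operatorname{KL}(p_\tau\,\|\,\hat p_\tau)\le\mathcal E(p)\quad\text{for every }\tau>0. \tag{3}$$

## 4 Matching the Optimal Denoiser

**Theorem 1.** *For every $N$, every $p\in\mathcal P(k,\alpha)$ and every $\tau>0$,*
$$\operatorname{KL}(p_\tau\,\|\,\hat p_\tau)\le\mathcal E(p)\le C_\alpha\sqrt k\,\log^4(2k),$$
*where $C_\alpha$ depends only on $\alpha$.*

**Corollary 1.** *Suppose every conformation is within distance $\sqrt\alpha$ of a rotation of one of $M$ reference structures, each with smallest moment of inertia at least $4\alpha$. Then $\mathcal E(p)\le C_\alpha\sqrt M\log^4(2M)$, regardless of $N$. It is enough that the hypothesis holds on a fixed subset of the points.*

For the corollary, let $P$ project onto the span of the at most $3M$ columns of the references. The function $x\mapsto\iota(x^\top Px)^{1/2}=\min_{|n|=1}|Px(I-nn^\top)|$ is $1$-Lipschitz and rotation invariant. Thus $p\in\mathcal P(3M,\alpha)$.

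We prove Theorem 1 in Appendix A from three lemmas. Let $Q=Q_\tau$ project onto the span of the columns of $D$ and $m$, so that its rank is at most $6$. Define
$$\zeta=Q(X-D),\qquad Z=\zeta^\top\zeta,\qquad v=\mathbb E_\tau|g-\mathbb E_\tau g|^2 .$$
The first lemma bounds the spread of the Procrustes rotations. It distinguishes between axes, because $D$ can be nearly collinear even when the data are not.

**Lemma 1.** *If $\iota(D^\top D)\ge q>0$, then*
$$v\le Cq^{-1/2}\,\mathbb E_\tau\operatorname{Tr}\big[Z(D^\top D+qI)^{-1/2}\big].$$

The second lemma controls realignment. Put $S=X^\top X$, $\Sigma=\operatorname{Cov}_\tau(X,X)$, $\Gamma=\operatorname{Cov}_\tau(S,X)$, and
$$\varepsilon^2=\tau^{-2}\,\mathbb E_\tau\big[|X^\top B_\tau|^2+|X^\top PB_\tau|^2\big].$$

**Lemma 2.** *If $\varepsilon\le\alpha/4$, then $|\hat D-D|^2\le C_\alpha v$. If also $\iota(D^\top D)\ge\alpha^2/64$, then*
$$|\hat D-D|^2\le C_\alpha\big(|\Sigma|^2+|\Gamma|^2+\varepsilon^4\big).$$

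The third lemma says that posterior uncertainty cannot persist along adaptively chosen directions unless the denoiser grows. It holds for every law on the unit ball.

**Lemma 3.** *Let $Q_\tau$ be any adapted projectors of rank at most $6$ with $Q_\tau D_\tau=D_\tau$. For $T\ge1$, $0<q\le1$ and $\Lambda=\log(eT/q)$,*
$$\mathbb E\int_0^T\operatorname{Tr}\big[Z(D^\top D+qI)^{-1/2}\big]\,d\tau\le C\big(\Lambda^2\sqrt T+\Lambda^4q^{-1/2}\big).$$

## 5 When Alignment Fails

**Theorem 2.** *Let $\alpha=1/169$. There is an absolute constant $c>0$ such that the following hold for all large $N$.*

1. *Some $p\in\mathcal P(N,\alpha)$ satisfies $\mathcal E(p)\ge c\sqrt N$ and $\operatorname{KL}(\hat p_\tau\|p_\tau)\ge c\sqrt N$ for all $\tau\ge N$.*
2. *Some $p\in\mathcal P(N,\alpha)$ admits a rotation-invariant event $A$ such that, for all $\tau\ge N$,*
$$p(A),\ p_\tau(A)\le e^{-cN^{1/3}},\qquad \hat p_\tau(A)\ge1-e^{-cN^{1/3}} .$$
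*In particular, $\operatorname{KL}(p_\tau\|\hat p_\tau)\ge cN^{1/3}$.*

*Part 2 also holds for deterministic DDIM (Song et al., 2021) with denoiser $\hat D$, started from Gaussian noise at any $\sigma\ge1$, if consecutive noise levels differ by a factor of at most $41/40$.*

Padding with zero rows gives the same statements with any large $k\le N$ in place of $N$. So, for each fixed $\alpha\le1/169$,
$$\sup_{p\in\mathcal P(k,\alpha)}\mathcal E(p)=k^{1/2+o(1)}\qquad(k\to\infty).$$

### 5.1 A Rod, a Marker and a Disordered Cloud

Let $N=n+2$. Fix a small absolute constant $\eta$, and a time $T$ with $T_0\le T\le c_0\sqrt n$. Here $T_0$ is large and $c_0$ is small, both depending only on $\eta$. Set $X=xR$, where $R$ is uniform and $x$ has the following rows:

- a *rod* $Le_1^\top$, where $L=1/2$ with probability $e^{-T/48}$ and $L=1$ otherwise;
- a *marker* $\beta e_2^\top$, where $\beta^2=T/(\eta n)\le1$;
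- a *cloud* $\gamma a^\top$, where $a=(1,6,0)^\top$ and $\gamma$ is uniform on $\{\pm n^{-1/2}\}^n$.

The variables $L,\gamma,R$ are independent. The nonzero $2\times2$ block of $x^\top x$ has trace at most $39$ and determinant at least $9$. Dividing $X$ by $\sqrt{39}$ therefore gives a member of $\mathcal P(N,1/169)$. We work with the unscaled ensemble, which changes time only by a factor of $39$.

### 5.2 Realignment Tilts the Rod

At times $1\ll\tau\le T$, the input reveals the direction of the rod but not the twist about it. The optimal denoiser averages over this twist. The Procrustes mean removes the twist by superposing the markers, so it keeps the oblique direction $a$ of the cloud.

The cloud part of $m$ is tiny, but it is built from the noise in $Y_\tau$ and correlates strongly with that noise. It therefore has a substantial effect on the Kabsch rotation, and it tilts the whole prediction. The sampler then sees a shortened rod and commits to the rare state. Related biases from aligning noise are known in shape statistics and cryo-EM (Miolane et al., 2017; Yin and Ling, 2026).

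For an input $y=Y_\tau$, write $y_1,y_2\in\mathbb R^3$ for the rod and marker rows, and $y_c$ for the cloud block. Call $y$ *regular at time $\tau$* if
$$\beta|y_2|\le\eta,\qquad |y_c^\top y_c/n-\tau I|\le\eta,\qquad \sum_{i\in\text{cloud}}|y_i|^4\le\eta n^2 . \tag{4}$$

**Lemma 4.** *If $\eta$ is small enough, the following holds. Suppose $1/\eta\le\tau\le T$, $y$ is regular, and $\tau/2\le|y_1|\le2\tau$. With $\nu=y_1/|y_1|$ and $\bar L=\mathbb E_\tau L$,*
$$\langle D_1,\nu\rangle\ge0.9\,\bar L,\qquad\langle\hat D_1,\nu\rangle\le\bar L/2 .$$

We prove Lemma 4 and Theorem 2 in Appendix B.

## 6 Consequences in Practice

For ensembles with a non-collinear ordered core of fixed relative size, Corollary 1 bounds the information lost to output alignment independently of the number of atoms. Theorem 2 shows that some such structure is needed. Its failure occurs at the population optimum, so more data, more capacity and finer steps do not remove it.

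The two kinds of alignment are also different in substance. Table 1 of Xu et al. (2026) lists the output-aligned target as a rotation of the input-aligned one. Our example shows that this is not true in general (Appendix B.5).

We have analyzed the unweighted aligned loss, without AlphaFold 3's auxiliary losses or sampler heuristics. The counterexample is synthetic, and the constants are not optimized. Theorem 1 concerns the stochastic sampler only.

The exponent $1/2$ is sharp for $\mathcal E$. For the worst-case value of $\operatorname{KL}(p_\tau\|\hat p_\tau)$, our bounds leave a gap between $N^{1/3}$ and $N^{1/2+o(1)}$.

## Appendix A Proofs for the Upper Bound

Throughout, a bar denotes a posterior mean.

### A.1 Two Inequalities for Rotations

Let $H$ be symmetric, and let $R$ have axis $n$ and angle $\theta$. Rodrigues' formula gives
$$\langle H,I-R\rangle=(1-\cos\theta)(\operatorname{Tr}H-n^\top Hn)\ge\tfrac14\iota(H)|R-I|^2 .$$
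Consequently, if $\iota(H)>0$ and $R$ maximizes $\langle H+\Delta,\cdot\rangle$ over $SO(3)$, then
$$|R-I|\le4|\Delta|/\iota(H). \tag{5}$$
Now let $H\succeq0$, and let $g,g'$ be independent copies of a random rotation. Applying the first display to $gg'^\top$ gives
$$\mathbb E|H^{1/2}(g-\bar g)|^2\ge\tfrac12\iota(H)\,\mathbb E|g-\bar g|^2 . \tag{6}$$

### A.2 The Procrustes Rotations Concentrate (Lemma 1)

All expectations here are posterior expectations. Since $Qm=m$, both statements in (2) remain true with $QX=D+\zeta$ in place of $X$. We make this replacement.

Let $n$ be a top unit eigenvector of $D^\top D$, and let $\Pi=I-nn^\top$. Put
$$d_1=|Dn|,\qquad d_2=|D\Pi|,\qquad\lambda=\mathbb E|\zeta|^2,\qquad\lambda_\perp=\mathbb E|\zeta\Pi|^2 .$$
Then $q\le d_2^2\le2d_1^2$ and $(Dn)^\top D\Pi=0$. We claim that
$$v\le C\Big(\frac{\lambda}{d_1d_2}+\frac{\lambda_\perp}{d_2^2}\Big). \tag{7}$$
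This implies the lemma, because $(D^\top D+qI)^{-1/2}$ dominates both $I/(\sqrt3d_1)$ and $\Pi/(\sqrt2d_2)$.

**Tilt.** By (2), $|m|\ge|D|$, so $\mathbb E|Xg-m|^2\le\lambda$. The triangle inequality gives $\mathbb E|Dg-m|^2\le4\lambda$. Hence $\mathbb E|D(g-\bar g)|^2\le4\lambda$, and so $1-|n^\top\bar g|^2\le4\lambda/d_1^2$.

Multiply $m$ and $g$ on the right by a fixed rotation so that $n^\top\bar g=\rho n^\top$ with $\rho\ge0$. Then
$$v_1:=\mathbb E|gn-n|^2=\mathbb E|g^\top n-n|^2=2(1-\rho)\le8\lambda/d_1^2 .$$

**Twist.** Let $t$ be a rotation of smallest angle with $tn=gn$. It satisfies
$$|t-I|^2=2|gn-n|^2,\qquad\|\Pi t\Pi-\Pi\|_{\rm op}=\tfrac12|gn-n|^2 .$$
Since $\mathbb E[Xt]n=mn$, (2) gives $|m\Pi|\ge|\mathbb E[Xt]\Pi|$. Also $|D\bar t\Pi|\ge|D\Pi\bar t\Pi|$, by orthogonality of $Dn$ and $D\Pi$. Therefore
$$|m\Pi|\ge d_2(1-v_1/2)-\sqrt{2\lambda v_1}\ge d_2-C\lambda/d_1 .$$

In the other direction, $n^\top\bar g\Pi=0$ gives
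$$m\Pi=D\Pi\bar g\Pi+\mathbb E[\zeta nn^\top g\Pi]+\mathbb E[\zeta\Pi(g-\bar g)\Pi].$$
The last two terms have norms at most $\sqrt{\lambda v_1}$ and $\sqrt{\lambda_\perp v}$. Apply (6) to $H=\Pi D^\top D\Pi+d_2^2nn^\top$, which has $\iota(H)=d_2^2$. We obtain
$$|D\Pi\bar g|^2=d_2^2-\mathbb E|D\Pi(g-\bar g)|^2\le d_2^2(1+v_1-v/2).$$
Thus
$$|m\Pi|\le d_2(1-v/4)+C\lambda/d_1+\sqrt{\lambda_\perp v}.$$
Comparing the two bounds on $|m\Pi|$ gives $d_2v/4\le C\lambda/d_1+\sqrt{\lambda_\perp v}$, which implies (7). ∎

### A.3 Realignment Is Stable (Lemma 2)

Expectations are again posterior expectations, and constants may depend on $\alpha$. Rotate $m$ so that $I$ minimizes $\mathbb E|g-R|^2$ over $R\in SO(3)$. Then $\mathbb E|g-I|^2\le2v$ and $\bar g$ is symmetric. It follows that $I-\bar g=\frac12\mathbb E(g-I)^\top(g-I)$, and so $|I-\bar g|\le v$.

Let $H=X^\top Y_\tau/\tau$, so that $\mathbb E|H-S|^2\le\varepsilon^2$. We have $D=\nabla\log\int e^{\langle y,x\rangle-\tau|x|^2/2}p(dx)$ at $y=Y_\tau$, and this integral is invariant under $y\mapsto yR$. Differentiating in $R$ shows that $\bar H=D^\top Y_\tau/\tau$ is symmetric. Moreover, $\iota(\bar H)\ge\alpha-2\varepsilon\ge\alpha/2$.

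The rotation $\hat R$ maximizes the inner product with
$$m^\top Y_\tau/\tau=\bar H+\Delta,\qquad\Delta=\mathbb E[(g-I)^\top H].$$
By (5) and $|m|\le1$,
$$|\hat D-D|\le|m-D|+C|\Delta| . \tag{8}$$
By Cauchy–Schwarz, both terms are at most $C\sqrt v$. This is the first claim.

Now suppose $M=D^\top D$ satisfies $\iota(M)\ge\alpha^2/64$. With $\lambda=\mathbb E|\zeta|^2\le1$, Lemma 1 gives $v\le C\lambda$. Hence
$$|m-D|=\big|D(\bar g-I)+\mathbb E[\zeta(g-I)]\big|\le C\lambda .$$

The rotation $g$ maximizes the inner product with $X^\top m=M+K$, where $K=\zeta^\top D+O(\lambda)$. By (5), $|g-I|\le C|K|$. So $g=I+\Omega+O(|K|^2)$, where $\Omega$ is the antisymmetric part of $g$. At a maximizer, $g^\top(M+K)$ is symmetric, which yields
$$\Omega M+M\Omega=K-K^\top+O(|K|^2).$$
On antisymmetric matrices, the map $\Omega\mapsto\Omega M+M\Omega$ has eigenvalues at least $\iota(M)$. Therefore
$$g-I=\mathcal T\zeta+O(|\zeta|^2+\lambda),$$
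where $\mathcal T$ is an $\mathcal F_\tau$-measurable linear map of norm at most $C$. Consequently
$$\Delta=\mathbb E[(g-I)^\top(H-S)]+(\bar g-I)\bar S+\mathbb E[(g-I)^\top(S-\bar S)]=O(\varepsilon^2+\lambda+|\Gamma|).$$
Finally, $\lambda\le18|\Sigma|$, since $\zeta$ lies in a space of dimension at most $18$. Substituting into (8) proves the second claim. ∎

### A.4 Uncertainty Cannot Persist along Adapted Directions (Lemma 3)

Fix $\theta\in[0,1)$. It suffices to bound the expected sum of the integrand over the grid $(\theta+\mathbb Z)\cap[0,T]$, uniformly in $\theta$. Write
$$\xi_r=X-D_r,\qquad A_r=X^\top Q_rX,\qquad G_r=D_r^\top D_r+qI .$$
Each summand is at most $4q^{-1/2}$, so we may discard an event of probability $1/T$.

**Step 1: two pathwise inequalities.** We show that, with probability at least $1-1/T$, the following hold for all grid points:
$$\sum_{r=s}^t(Z_r-A_r+A_s)\preceq C\Lambda I\qquad(s\le t), \tag{9}$$
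$$A_s\preceq2D_r^\top D_r+\frac{C\Lambda}{r-s}I\qquad(s<r). \tag{10}$$

For (9), let $U_s$ be an $\mathcal F_s$-measurable $N\times6$ matrix whose nonzero columns are an orthonormal basis of the range of $Q_s$. Fix a unit vector $e\in\mathbb R^3$ and $\phi\in\mathbb R^6$ with $|\phi|\le1$. Set $u=U_s\phi$ and $d_r=u-D_re$. Then $\langle d_r,\xi_re\rangle=a_r+a_r'$, where
$$a_r=\langle d_r,(Y_{r+1}-Y_r-D_r)e\rangle,\qquad a_r'=-\langle d_r,(B_{r+1}-B_r)e\rangle .$$
The $a_r$ are martingale differences for $\mathcal F$. The $a_r'$ are martingale differences for the filtration generated by $X$ and $B$. By Hoeffding's lemma and the Gaussian moment generating function, both are conditionally subgaussian with variance proxy at most $2|d_r|^2$.

Thus $\exp\sum_{r=s}^t(a_r/4-|d_r|^2/16)$ has mean at most $1$, and the same is true for $a'$. For any $b>0$, with probability at least $1-2e^{-b}$,
$$\sum_{r=s}^t\big(|\xi_re|^2-|Xe-u|^2\big)=\sum_{r=s}^t\big(2\langle d_r,\xi_re\rangle-|d_r|^2\big)\le16b .$$
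Take $b=C\Lambda$, and use a union bound over $s$, $t$ and a $1/T$-net of pairs $(e,\phi)$. Each summand is $C$-Lipschitz in $(e,\phi)$, so the sum is at most $C\Lambda$ for all $(e,\phi)$ at once. We may now choose $u=Q_sXe$. The identities
$$|Xe-u|^2=|Xe|^2-e^\top A_se,\qquad|\xi_re|^2=|Xe|^2-e^\top A_re+e^\top Z_re$$
give (9).

For (10), we compare the posterior mean with a naive estimator, as do El Alaoui and Montanari (2022). Given $\mathcal F_s$, the matrix
$$\chi=Q_s\Big(X-\frac{Y_r-Y_s}{r-s}\Big)$$
is centered Gaussian in at most $18$ dimensions, with variance $1/(r-s)$ in each. So $\mathbb E\exp((r-s)|\chi|^2/4)\le2^9$. By Jensen's inequality, the same holds for $\mathbb E_r\chi$. Since $Q_s\xi_r=\chi-\mathbb E_r\chi$, a union bound gives $|Q_s\xi_r|^2\le C\Lambda/(r-s)$ for all $s<r$. This implies (10).

**Step 2: epochs.** The rest of the proof is deterministic. We use determinant doubling, a device from linear bandits (Abbasi-Yadkori et al., 2011).

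Let $s_1$ be the first grid point, and put $M_j=qI+\sum_{i\le j}A_{s_i}$. Let $s_{j+1}$ be the first grid point $r>s_j$ with $A_r\not\preceq M_j$. Then $\det M_{j+1}\ge2\det M_j$, while $qI\preceq M_j\preceq(j+1)I$. There are therefore at most $C\Lambda$ epochs $[s_j,s_{j+1})$. Throughout epoch $j$ we have $A_r\preceq M_j$.

The first point of an epoch contributes at most $4q^{-1/2}$. Split its other points into blocks $J_\ell=\{r:\ell\le r-s_j<2\ell\}$, for dyadic $\ell\le T$. Put $M'=M_j+(\Lambda/\ell)I$. Summing (10) over $s_1,\dots,s_j$ gives
$$M'\preceq C\Lambda\Big(1+\frac\Lambda{q\ell}\Big)G_r\qquad(r\in J_\ell). \tag{11}$$

**Step 3: one block.** Let $e$ be a unit eigenvector of $M'$, with eigenvalue $\mu\ge\Lambda/\ell$. On $J_\ell$, the numbers $e^\top A_re$ lie in $[0,\mu]$.

Cut $J_\ell$ into consecutive pieces. Start a new piece whenever $e^\top A_re$ exceeds its value at the start of the current piece by more than $h=\sqrt{\Lambda\mu/\ell}$. There are at most $1+\mu/h$ pieces. Applying (9) to each piece gives
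$$\sum_{r\in J_\ell}e^\top Z_re\le h\ell+C\Lambda(1+\mu/h)\le C\sqrt{\Lambda\mu\ell}.$$
Summing over an eigenbasis, $\sum_{J_\ell}\operatorname{Tr}[Z_rM'^{-1/2}]\le C\sqrt{\Lambda\ell}$. By (11) and operator monotonicity of the square root,
$$\sum_{r\in J_\ell}\operatorname{Tr}[Z_rG_r^{-1/2}]\le C\Lambda\big(\sqrt\ell+\sqrt{\Lambda/q}\big).$$
Summing over the at most $C\Lambda$ values of $\ell$ and the at most $C\Lambda$ epochs proves the lemma. ∎

### A.5 Proof of Theorem 1

Constants may depend on $\alpha$. Since $B$ is independent of $X$, Jensen's inequality gives $\mathbb E\varepsilon^4\le C\tau^{-2}$. Define the $\mathcal F_\tau$-measurable event
$$\mathcal G_\tau=\big\{\varepsilon\le\alpha/4,\ \ |PY_\tau|\le2\tau+\sqrt{3k\tau}\big\}.$$
By Markov's inequality and Gaussian concentration, $\Pr(\mathcal G_\tau^c)\le C\tau^{-2}$.

On $\mathcal G_\tau$, for every $\Pi=I-nn^\top$ with $|n|=1$,
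$$|D\Pi|\,|PY_\tau|\ge\mathbb E_\tau\operatorname{Tr}[\Pi X^\top PY_\tau]\ge\tau(\alpha-2\varepsilon)\ge\tau\alpha/2 .$$
Hence, on this event,
$$\iota(D^\top D)\ge\frac{\alpha^2}{64}\min(1,\tau/k). \tag{12}$$

We always have $|\hat D-D|\le2$. So the times $\tau\le\sqrt k$ contribute at most $2\sqrt k$ to $\mathcal E$, and the events $\mathcal G_\tau^c$ at later times contribute at most $C$.

Cover $[\sqrt k,k]$ by the intervals $[T,2T]$ with $T=2^j\sqrt k\le k$. On each, put $q=\alpha^2T/(64k)$, so that $\log(2eT/q)\le C\log(2k)$. By (12) and Lemmas 1–3,
$$\int_T^{2T}\mathbb E\big[|\hat D-D|^2\mathbf 1_{\mathcal G_\tau}\big]\,d\tau\le C\Big(\sqrt k\log^2(2k)+\frac kT\log^4(2k)\Big).$$
These bounds sum to at most $C\sqrt k\log^4(2k)$.

For $\tau\ge k$, (12) lets us use the second part of Lemma 2. By (1) and the Itô isometry,
$$\int_0^\infty\mathbb E\big(|\Sigma|^2+|\Gamma|^2\big)\,d\tau\le\mathbb E|X|^2+\mathbb E|S|^2\le2 .$$
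These times therefore contribute at most $C$. Together with (3), this proves the theorem. ∎

## Appendix B Proofs for the Lower Bound

### B.1 The Tilt (Lemma 4)

Here expectations are posterior expectations, and $o(1)$ tends to zero with $\eta$, uniformly under the hypotheses.

**The posterior.** For cloud rows, put $u_i=a^\top Ry_i/\sqrt n$. Given $(L,R)$, the $\gamma_i$ are independent, with means $n^{-1/2}\tanh u_i$ and variances at most $1/n$. The second condition in (4) gives $\sum u_i^2=37\tau+O(\eta)$. So, for any $\tau\ge0$, that condition alone implies
$$\mathbb E[\gamma\gamma^\top]\preceq\frac{C(\tau+1)}{n}I . \tag{13}$$

Given $L$, the density of $R$ is proportional to
$$\exp\Big(L|y_1|\,e_1^\top R\nu+\beta e_2^\top Ry_2+\sum_i\log\cosh u_i\Big).$$
We have $\log\cosh u=u^2/2+O(u^4)$. By (4), the last two terms in the exponent are therefore constant up to $O(\eta)$.

Without those terms, the law of $R$ is invariant under right multiplication by rotations about $\nu$. Also, $R\nu$ is then von Mises–Fisher about $e_1$, with concentration at least $1/(4\eta)$. Therefore
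$$\mathbb E[R\mid L]=e_1\nu^\top+o(1). \tag{14}$$
In particular, $\langle D_1,\nu\rangle=\bar L+o(1)$. Since $\bar L\ge1/2$, this gives the first claim.

**The Procrustes mean.** Write $m=\mathbb E[xh]$ with $h=Rg$. Taking $g'=R^\top$ in (2) gives $|m|^2\ge\bar L^2+\beta^2$. By (13), the cloud block satisfies $|m_c|^2\le C\tau/n\le C\eta\beta^2$. With primes denoting an independent posterior copy,
$$\tfrac12\mathbb E\big[LL'|e_1^\top(h-h')|^2\big]+\tfrac12\beta^2\,\mathbb E|e_2^\top(h-h')|^2=\bar L^2+\beta^2-|m_1|^2-|m_2|^2\le C\eta\beta^2 .$$
The third row of a rotation is the cross product of the first two, so $\mathbb E|h-h'|^2=O(\eta)$. After rotating $m$, we may assume that $\mathbb E|h-I|^2=O(\eta)$. Then $m_1=\bar Le_1+o(1)$.

**The realignment.** We have
$$x^\top y=Le_1y_1^\top+\beta e_2y_2^\top+a\gamma^\top y_c .$$
Given $(L,R)$, the row vector $\gamma^\top y_c$ has total variance at most $|y_c|^2/n=O(\tau)$. By (4) and $\tanh u=u+O(|u|^3)$, its mean is
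$$n^{-1/2}\sum_i\tanh(u_i)\,y_i^\top=\tau a^\top R+O(\eta).$$
With $s=|y_1|/\tau\le2$, we conclude that $x^\top y/\tau=Ls\,e_1\nu^\top+aa^\top R+o(1)$ in $L^2$. Using (14) and $a^\top e_1=1$,
$$m^\top y/\tau=\mathbb E[h^\top x^\top y]/\tau=\omega\nu^\top+o(1),\qquad\omega=(1+\bar Ls,\,6,\,0)^\top .$$
So $\hat R$ maximizes $\omega^\top R\nu$ up to $o(1)$, which forces $\hat R\nu=\omega/|\omega|+o(1)$. Since $1+\bar Ls\le3$,
$$\langle\hat D_1,\nu\rangle=m_1^\top\hat R\nu\le\bar L/\sqrt5+o(1)\le\bar L/2 .$$
This proves the second claim. ∎

From now on, $\eta$ is fixed and constants may depend on it.

### B.2 Trajectories Stay Regular

Let $V$ be either $Y$ or $\hat Y$, so that $dV=f\,d\tau+dW$ with $f=D$ or $f=\hat D$. We show that
$$\Pr(V_\tau\text{ is regular for all }\tau\le T)\ge1-Ce^{-cn/T^2}. \tag{15}$$
Both drifts have the form $\mathbb E_\tau[Xg']$ for a random rotation $g'$. Their rod, marker and individual cloud rows therefore have norms at most $\bar L$, $\beta$ and $|a|/\sqrt n$, respectively.

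**Marker.** We have $\beta|V_2|\le\beta^2T+\beta|W_2|$, and $\beta^2T=T^2/(\eta n)\le\eta/2$ for small $c_0$. By the reflection principle, the first condition in (4) fails with probability at most $Ce^{-cn/T^2}$.

**Fourth moments.** Each cloud row satisfies $|V_i-W_i|\le|a|T/\sqrt n\le1$. By Doob's inequality, $\sup_{\tau\le T}(\sum_i|W_i|^4)^{1/4}$ has mean at most $Cn^{1/4}\sqrt T\le C\sqrt{c_0n}$. It is a supremum of Gaussian variables of variance at most $T$. For small $c_0$, Gaussian concentration shows that the third condition fails with probability at most $Ce^{-cn/T}$.

**Gram matrix.** Stop when $|V_c^\top V_c/n-\tau I|$ first reaches $\eta$. Until then, (13) gives
$$|V_c^\top f_c|\le|a|\,\mathbb E_\tau|V_c^\top\gamma|\le CT .$$
By Itô's formula, the accumulated drift of $V_c^\top V_c/n-\tau I$ is at most $CT^2/n\le\eta/2$. Each entry of its martingale part has quadratic variation at most $CT^2/n$. The exponential martingale inequality now gives (15).

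### B.3 The Sampler Is Trapped in the Rare State (Theorem 2)

Let $\delta=1/40$, and let $\rho_\tau$ be the norm of the rod row of $\hat Y_\tau$. Itô's formula gives
$$d\rho=\big(\langle\hat D_1,\nu\rangle+1/\rho\big)\,d\tau+dw,$$
where $w$ is a scalar Brownian motion. We work on the event in (15), intersected with the event
$$|w_\tau|,\ |W_1(\tau)|\le\delta\max(\tau,T)\quad\text{for all }\tau .$$
The latter has probability at least $1-Ce^{-cT}$. On it, $\rho_{\delta T}\le2\delta T$, and $\rho_\tau\le2\tau$ for all $\tau\ge\delta T$.

For $\delta T\le\tau\le T$, Lemma 4 gives $\langle\hat D_1,\nu\rangle\le1/2$ whenever $\rho\ge\tau/2$.

For $\tau\ge T$, compare the two rod lengths at fixed $(R,\gamma)$. If $\rho\le2\tau/3$, the posterior odds of $L=1$ are at most
$$\exp\big(T/48+\rho/2-3\tau/8\big)\le e^{-T/48}.$$
In that case,
$$|\hat D_1|\le\bar L\le\tfrac12+e^{-T/48}. \tag{16}$$

Suppose there is a first time $\tau^*\ge T$ with $\rho_{\tau^*}\ge2\tau^*/3$. Let $s$ be the last time in $[\delta T,\tau^*]$ with $\rho_s\le s/2$, or $s=\delta T$ if there is none. For large $T_0$, the drift of $\rho$ on $(s,\tau^*)$ is at most $1/2+\delta$. Hence
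$$\rho_{\tau^*}\le\frac s2+2\delta T+\Big(\frac12+\delta\Big)(\tau^*-s)+2\delta\tau^*\le\Big(\frac12+5\delta\Big)\tau^*<\frac23\tau^*,$$
a contradiction.

Let $A=\{x:|x_1|\le2/3\}$. For all $\tau\ge T$, we have shown that
$$\hat p_\tau(A^c)\le Ce^{-cT}+Ce^{-cn/T^2}. \tag{17}$$
Under the data, $p(A)=e^{-T/48}$, and
$$p_\tau(A)\le e^{-T/48}+\Pr(|B_1(\tau)|\ge\tau/3)\le Ce^{-cT}.$$

Taking $T=n^{1/3}$ proves the probability bounds of Part 2. Its KL bound follows from the inequality $\operatorname{KL}(\mu\|\mu')\ge\mu(E)\log(1/\mu'(E))-\log2$, with $E=A^c$.

For Part 1, take $T=c_1\sqrt n$, with $c_1\le c_0$ so small that the failure probabilities in (15) and (17) are at most $1/4$. The same inequality with $E=A$ gives $\operatorname{KL}(\hat p_\tau\|p_\tau)\ge c\sqrt n$.

Finally, for each $\tau\in[T/2,T]$, the true input $Y_\tau$ satisfies the hypotheses of Lemma 4 with probability at least $1/2$. When it does, $|\hat D-D|\ge0.4\bar L\ge1/5$. Therefore $\mathcal E(p)\ge cT$. ∎

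### B.4 DDIM Is Trapped as Well

Let $t=1/\sigma$ and $z=\hat Y/t$. In these variables, the DDIM update is
$$z^{j+1}=z^j+\Delta_j\,\hat D(t_jz^j,t_j^2),\qquad\Delta_j=t_{j+1}-t_j\le\delta t_j .$$
Here $t_0\le1$ and $z^0$ is standard Gaussian. By Gaussian concentration and Bernstein's inequality, with probability at least $1-Ce^{-cT}-Ce^{-cn/T^2}$,
$$|z_1^0|\le\delta\sqrt T,\qquad\beta\sqrt T|z_2^0|\le\frac\eta2,\qquad\Big|\frac{z_c^{0\top}z_c^0}n-I\Big|\le\frac\eta{2T},\qquad\sum_{i\in\text{cloud}}|z_i^0|^4\le\frac{\eta n^2}{32T^2}.$$

While $t_j\le\sqrt T$, the marker row moves by at most $\beta\sqrt T$, and each cloud row by at most $|a|\sqrt{T/n}$. For small $c_0$, the first and third conditions in (4) therefore hold.

As long as $|z_c^\top z_c/n-I|\le\eta/T$, (13) gives $|z_c^\top\hat D_c|\le C\sqrt T$. One step then changes $z_c^\top z_c/n$ by at most $C\Delta_j\sqrt T/n$. The total change is at most $CT/n\le\eta/(2T)$. By induction, every input with $t_j\le\sqrt T$ is regular.

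Let $r_j=|z_1^j|$, so that the output rod has length $r_j/t_j$. At the first index with $t_j\ge\delta\sqrt T$, we have $r_j\le3\delta\sqrt T$. From that index on, $r_j\le2t_j$.

Suppose $j^*$ is the first index with $t_{j^*}\ge\sqrt T$ and $r_{j^*}>2t_{j^*}/3$. Each step $j<j^*$ with $t_j\ge\delta\sqrt T$ falls into one of two cases.

- If $r_j\le t_j/2$, then $r_{j+1}\le(1/2+\delta)t_j$.
- If $r_j>t_j/2$, then Lemma 4 or (16) gives
$$r_{j+1}\le r_j+\Delta_j\langle\hat D_1,\nu\rangle+\frac{\Delta_j^2}{2r_j}\le r_j+\Big(\frac12+2\delta\Big)\Delta_j .$$

By induction, $r_{j^*}\le(1/2+2\delta)t_{j^*}+3\delta\sqrt T<2t_{j^*}/3$, a contradiction. So (17) holds for DDIM. ∎

### B.5 Input and Output Alignment Have Different Targets

Let $p\in\mathcal P(k,\alpha)$. Input alignment learns $D_0=\mathbb E_\tau[XR^*]$, where $R^*$ maximizes the inner product with $H=X^\top Y_\tau/\tau$. By (5), $\mathbb E_\tau|R^*-I|^2\le C\varepsilon^2$. When $\varepsilon\le1$, it follows that $D_0=D+O(\varepsilon)$ and $D_0^\top Y_\tau/\tau=\bar S+O(\varepsilon)$.

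If $m$ were a rotation of $D_0$, another application of (5) would give $\hat D=D+O(\varepsilon)$. In the example of Part 1 of Theorem 2, at $\tau\asymp\sqrt N$, we have $\varepsilon\to0$ in probability. Yet $|\hat D-D|$ is bounded below by a constant with probability at least $1/2$. The two targets are therefore not related by a rotation. ∎
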